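# Sharp rates of convergence for pairwise tail dependence in Gaussian factor copula models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor copula models for spatial extremes add a common random factor to a Gaussian process. With an exponential factor of rate $\lambda$, the conditional exceedance probability $\chi(u)$ of two sites approaches its limit at the rate $\exp[-\{\kappa+o(1)\}L^2/\lambda^2]$, where $L=\log\{1/(1-u)\}$ and $\kappa=1/2$. For the stationary model, we determine how far $\kappa$ can be increased when the factor may have any distribution and the target limits stay the same. If the factor is chosen for a given threshold $u$ and the error is measured at all higher levels, the best exponent as $u\to1$ is $\pi/4$ uniformly over Gaussian correlations $\rho\in(-1,1)$, and $\pi^2/\{4(1+\rho)\}$ for a single correlation. If the factor is fixed, the best exponents are $1/2$ and $1/(1+\rho)$. The fastest fixed factor for a single correlation is unique up to translation, and is the stationary waiting time of a queue. Any fixed non-exponential factor that is as fast as the exponential one at some correlation makes $\chi(u)$ oscillate around its target at all but finitely many correlations.

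**Keywords:** factor copula model, Lindley equation, rate of convergence, spatial extremes, uncertainty principle.

## 1 Introduction

Models for spatial extremes are fitted above a finite threshold, so their behavior before the limit matters. In a generalized Pareto process, the probability $\chi(u)$ that one site exceeds its $u$-quantile, given that another does, is constant at high levels. In the factor copula models of Krupskii et al. (2018), it varies with $u$. Castro-Camilo and Huser (2020) used the exponential factor model for U.S. precipitation extremes, and measured its sub-asymptotic flexibility by the rate at which $\chi(u)$ converges. Their Proposition 1 gives an error of order
$$\exp\left[-\{\kappa+o(1)\}L^2/\lambda^2\right],\qquad L=\log\{1/(1-u)\},\tag{1.1}$$
with $\kappa=1/2$. They point out that other factor distributions could be used.

Changing the factor easily slows the convergence down. We ask how much it can be accelerated, that is, how closely a factor copula can imitate the constant $\chi(u)$ of a Pareto model.

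The limit of $\chi(u)$ is known for broad classes of factors (Krupskii et al., 2018; Engelke et al., 2019). Rates are known for particular copula families (Manner and Segers, 2011; Fung and Seneta, 2014). To our knowledge, the literature contains neither a factor faster than the exponential one nor a lower bound valid for all factors. The difficulty is that the error is a difference of two probabilities, and a suitable factor can make them cancel to very high order.

Our main contribution is to find the largest exponent $\kappa$ in (1.1) in four settings. Each entry of Table 1 comes with an example and a matching lower bound that assumes nothing about the factor.

**Table 1.** Optimal exponent $\kappa$ for the stationary model, as $u\to1$.

| | All $\rho\in(-1,1)$ simultaneously | One correlation $\rho$ |
|---|---|---|
| Factor chosen for the threshold | $\pi/4$ | $\pi^2/\{4(1+\rho)\}$ |
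| Fixed factor | $1/2$ | $1/(1+\rho)$ |

We also identify the unique fastest fixed factor for one correlation. Finally, among fixed factors whose dependence eventually weakens to the target at infinitely many correlations, the exponential factor is the unique fastest one at every correlation.

Several tools are classical. The examples use Lindley's (1952) equation, Chebyshev-type windows in the spirit of Dolph (1946), and outer functions, also called minimum-phase filters. The bounds for fixed factors adapt Hardy's (1933) proof of his uncertainty principle. The idea that complex zeros of a transform can hide oscillations in a tail is central to Jacobsen et al. (2009).

Section 2 presents the model and two particular factors. Section 3 states the optimal rates, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Sub-asymptotic behavior of factor copulas

### 2.1 Factor copula models

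Let $W(\mathbf s)=Z(\mathbf s)+V$, where $Z$ is a standard Gaussian process and the *factor* $V$ is any real random variable independent of $Z$. Consider two sites at which $(Z_1,Z_2)$ has correlation $\rho\in(-1,1)$. With independent standard normal variables $N_1,N_2$, we may write
$$Z_1=cN_1+aN_2,\qquad Z_2=cN_1-aN_2,\qquad a^2=\frac{1-\rho}2,\quad c^2=\frac{1+\rho}2,\quad a,c>0 .$$
Let $\phi$ and $\bar\Phi$ be the standard normal density and survivor function, $\phi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, and $\bar\Phi_2(x)=\Pr(Z_1>x,Z_2>x)$. We write $\hat f(s)=\int e^{sx}f(x)\,dx$.

Fix $\lambda>0$ throughout. Our target is the limit for the exponential factor of rate $\lambda$, namely $\chi_\rho=2\bar\Phi(\lambda a)$. For one pair of sites, every value in $(0,1)$ is of this form. Define
$$p(w)=\Pr(W_1>w),\qquad D(w)=\Pr(W_1>w,W_2>w)-\chi_\rho\,p(w).$$
The error at level $u=1-p(w)$ is
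$$\Delta_{V,\rho}(u)=\chi(u)-\chi_\rho=D(w)/p(w).$$

We use two representations of $D$. Since $\min(Z_1,Z_2)=cN_1-a|N_2|$ has moment generating function $2e^{s^2/2}\bar\Phi(as)$,
$$D(w)=\mathbb E\,\ell(w-V),\qquad \ell=\bar\Phi_2-\chi_\rho\bar\Phi,\qquad s\hat\ell(s)=e^{s^2/2}Q_\rho(s)\tag{2.1}$$
for $\operatorname{Re}s>0$, where $Q_\rho(s)=2\bar\Phi(as)-\chi_\rho$. Also,
$$D=H*\phi_c,\qquad H(w)=\Pr(V-a|N_2|>w)-\chi_\rho\Pr(V+aN_2>w).\tag{2.2}$$
The function $H$ is continuous and $|H|\le1$.

### 2.2 The exponential factor

Let $V_e$ be exponential with rate $\lambda$. Then $p_e(w)\sim e^{\lambda^2/2-\lambda w}$. As $\hat\ell(\lambda)=0$,
$$D_e(w)=-\lambda\int_w^\infty e^{\lambda(x-w)}\ell(x)\,dx\sim\chi_\rho\lambda\,\phi(w)/w^2,\qquad w\to\infty.\tag{2.3}$$
This gives (1.1) with $\kappa=1/2$. The same holds for the supremum over $\rho$, because $|\ell|\le\bar\Phi$.

The prefactor in (2.3) differs from the one in Proposition 1 of the arXiv version of Castro-Camilo and Huser (2020), because their terms $f(u)$ and $(2-\chi_h)k(u)$ cancel to first order. The exponent is unaffected. For comparison, a gamma factor with shape 2 and rate $\lambda$ is much slower: (2.1) gives $\Delta_{V,\rho}(u)\sim2\lambda a\phi(\lambda a)/L$.

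### 2.3 The queueing factor

By (2.2), convergence is fast if $H$ vanishes on a half-line. This can be arranged exactly.

Let $R$ be a Rayleigh variable, with $\Pr(R>y)=e^{-y^2/2}$. The density of $a|N_2|$ is $2\phi_a(0)\Pr(aR>y)$. Hence, for an independent variable $X$ with $G(w)=\mathbb E(X-w)_+<\infty$,
$$\begin{aligned}\Pr(X-a|N_2|>w)&=2\phi_a(0)\,\mathbb E\{G(w)-G(w+aR)\},\\ \Pr(X+a|N_2|>w)&=2\phi_a(0)\,\mathbb E\{G(w-aR)-G(w)\}.\end{aligned}\tag{2.4}$$
Let $J=\pm aR$, with an independent sign that is positive with probability $\chi_\rho/2$. Then
$$\Pr(X-a|N_2|>w)-\chi_\rho\Pr(X+aN_2>w)=2\phi_a(0)\{G(w)-\mathbb E\,G(w-J)\}.\tag{2.5}$$
We have $\mathbb EJ<0$. The same calculation, with $e^{-\lambda w}$ in place of the survivor function of $X$, gives $\mathbb Ee^{\lambda J}=1$.

Let $S_n$ be a random walk with steps distributed as $J$ and $S_0=0$. The *queueing factor* for $(\lambda,\rho)$ is
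$$V_q=\max_{n\ge0}S_n .$$
It solves Lindley's equation $V_q\overset{d}{=}(V_q+J)_+$, with $J$ independent of $V_q$. The steps are non-lattice, with $\mathbb Ee^{\lambda J}=1$ and $\mathbb E|J|e^{\lambda J}<\infty$. The Cramér–Lundberg theorem (Feller, 1971, XII.5) therefore shows that $e^{\lambda v}\Pr(V_q>v)$ has a finite positive limit. By dominated convergence, so does $e^{\lambda w}p_q(w)$.

Lindley's equation and (2.5) give
$$H_q(w)=2\phi_a(0)\,\mathbb E\min\{(V_q+J)_-,\,w_-\},\tag{2.6}$$
where $x_-=\max(-x,0)$. Thus $H_q$ is non-increasing, positive on $(-\infty,0)$ and zero on $[0,\infty)$. For each $\varepsilon>0$, it follows that
$$H_q(-\varepsilon)\,\bar\Phi\{(w+\varepsilon)/c\}\le D_q(w)\le\bar\Phi(w/c),$$
so
$$\log D_q(w)=-w^2/(2c^2)+o(w).\tag{2.7}$$

## 3 Optimal rates of convergence

### 3.1 Factors chosen for a given threshold

Here the infimum is over all factor distributions, separately for each threshold $u$.

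**Proposition 1.** *As $u\to1$,*
$$\inf_V\ \sup_{-1<\rho<1}\ \sup_{u\le u'<1}|\Delta_{V,\rho}(u')|=\exp\left[-\left\{\frac\pi4+o(1)\right\}\frac{L^2}{\lambda^2}\right].$$
*The same holds if the error is measured only at $u'=u$.*

On the logarithmic scale, the error of the exponential model can thus be raised to the power $\pi/2$, and no further, by a factor that does not depend on the correlation function. More is possible for a single pair.

**Proposition 2.** *For each fixed $\rho\in(-1,1)$, as $u\to1$,*
$$\inf_V\ \sup_{u\le u'<1}|\Delta_{V,\rho}(u')|=\exp\left[-\left\{\frac{\pi^2}{4(1+\rho)}+o(1)\right\}\frac{L^2}{\lambda^2}\right].$$

The proofs are in Appendices B and C. Both examples convolve a density with a signed kernel that cancels the Gaussian tail above the threshold. The negative part of the kernel is small enough for the result to remain a probability density.

### 3.2 Fixed factors

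No single factor can achieve these gains at all high thresholds. Below, factors are identified with their distributions. Translating $V$ does not change the copula.

**Proposition 3.** *Fix $\rho\in(-1,1)$. The queueing factor satisfies*
$$\Delta_{V_q,\rho}(u)=\exp\left[-\left\{\frac1{1+\rho}+o(1)\right\}\frac{L^2}{\lambda^2}\right].$$
*If $V$ is not a translate of $V_q$, there is $\varepsilon>0$ such that*
$$\limsup_{u\to1}\ (1-u)^\varepsilon\,\frac{|\Delta_{V,\rho}(u)|}{\Delta_{V_q,\rho}(u)}=\infty .$$

In particular, every fixed factor satisfies $\limsup_{u\to1}\lambda^2L^{-2}\log|\Delta_{V,\rho}(u)|\ge-1/(1+\rho)$. Letting $\rho\to1$ and using (2.3) completes Table 1.

The next result shows what a gain at one distance costs at the others.

**Proposition 4.** *Suppose that $V$ is not a translate of $V_e$, and that for some $\rho_0\in(-1,1)$ and every $\varepsilon>0$,*
$$\Delta_{V,\rho_0}(u)=O\{(1-u)^{-\varepsilon}\Delta_{V_e,\rho_0}(u)\},\qquad u\to1 .$$
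*Then there is $\alpha<\infty$ such that, for all but finitely many $\rho\in(-1,1)$, the function $\Delta_{V,\rho}$ takes both signs at levels arbitrarily close to $1$ and is not $O\{(1-u)^\alpha\}$.*

Castro-Camilo and Huser (2020) seek models whose dependence weakens with the level. Suppose only that, for infinitely many $\rho$, we have $\Delta_{V,\rho}(u)\ge0$ for all $u$ near $1$. By Proposition 4, either $V$ is a translate of $V_e$, or at every correlation it is slower than $V_e$ by a power of $1-u$ along some sequence of levels. Propositions 3 and 4 are proved in Appendix D.

## 4 Concluding remarks

The exponential factor converges fastest among fixed factors with weakening dependence. Its exponent can be increased by giving up that property, or by adapting the factor to the threshold, and Table 1 gives the exact extent of the gain.

These results are asymptotic and concern pairs of sites in the stationary model. We do not claim that the new factors have closed-form likelihoods or improve the fit at moderate thresholds. The lower bound in Proposition 1 uses negative as well as positive correlations. If $\rho$ is restricted to $[0,1)$, Propositions 1 and 2 place the optimal exponent between $\pi/4$ and $\pi^2/8$, and we have not determined it.

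## Appendix A. Preliminary lemmas

The letter $C$ denotes a positive constant that may change from line to line. In Appendices A–C it depends only on $\lambda$ and on parameters that are held fixed. We write $f\asymp g$ if $g/C\le f\le Cg$. For the Phragmén–Lindelöf and three-lines theorems and the Poisson inequality, see Koosis (1988).

**Lemma 1.** *Let $\chi'\in(0,1)$, and suppose that $\Pr(W_1>w,W_2>w)\le\chi'p(w)$ for all $w\ge w_1$. If $s>0$ and $2\bar\Phi(as)>\chi'$, then*
$$\mathbb Ee^{s(W_1-w_1)}\le\{2\bar\Phi(as)-\chi'\}^{-1}.$$

*Proof.* The ratio $\bar\Phi_2(x)/\bar\Phi(x)=\mathbb E\{2\bar\Phi(aZ_1/c)\mid Z_1>x\}$ decreases strictly from 1 to 0. Hence $\ell_1=\bar\Phi_2-\chi'\bar\Phi$ is positive to the left of some $x_0$ and negative to its right.

Put $d_n(w)=\mathbb E\{\ell_1(w-V);V\le n\}$, and let $w\ge w_1$. If $w-n\ge x_0$, the integrand is non-positive. Otherwise $\ell_1(w-V)>0$ on $\{V>n\}$, so $d_n(w)\le\mathbb E\ell_1(w-V)\le0$. Thus $d_n\le0$ on $[w_1,\infty)$, while $d_n\le1$ everywhere. Therefore
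$$\{2\bar\Phi(as)-\chi'\}\,e^{s^2/2}\,\mathbb E(e^{sV};V\le n)=s\hat d_n(s)\le e^{sw_1}.$$
Let $n\to\infty$. ∎

Set $r=2\lambda+3$ and $b_0(v)=\min(e^v,e^{-\lambda v})$.

**Lemma 2.** *Let $g_n$ be holomorphic near the strip $|\operatorname{Re}s|\le r$ and real on the real axis, with $g_n(0)=1$. Suppose that on the strip $|g_n(x+it)|\le C/(1+t^2)$ and $g_n\to\hat g$ pointwise, where $g$ is a normal density. Then $g_n=\hat k_n$ inside the strip, for real functions $k_n$ satisfying*
$$\int k_n=1,\qquad\int e^{\beta|x|}|k_n(x)|\,dx\le C,\qquad\int e^{\beta|x|}\{k_n(x)\}_-\,dx\to0\tag{A.1}$$
*with $\beta=2(\lambda+1)$.*

*Proof.* Define $k_n$ by Fourier inversion, and move the line of integration to $\operatorname{Re}s=\pm r$. Dominated convergence gives $\sup_xe^{r|x|}|k_n(x)-g(x)|\to0$. Since $g\ge0$ and $\beta<r$, (A.1) follows. ∎

**Lemma 3.** *If $k_n$ satisfies (A.1) with $\beta=\lambda+1$, and $b\asymp b_0$ is a probability density, then for large $n$ the function $b*k_n$ is a probability density, $b*k_n\asymp b_0$, and $\hat k_n(\lambda)\asymp1$.*

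*Proof.* Both $b(v-x)/b_0(v)$ and $e^{\lambda x}$ lie between $e^{-\beta|x|}/C$ and $Ce^{\beta|x|}$. By the Cauchy–Schwarz inequality,
$$\int e^{-\beta|x|}(k_n)_+\ge\Big\{\int e^{\beta|x|}(k_n)_+\Big\}^{-1}\ge1/C .$$
So the positive part of $k_n$ contributes an amount $\asymp1$ to $(b*k_n)(v)/b_0(v)$ and to $\hat k_n(\lambda)$. The negative part contributes $o(1)$, uniformly in $v$. ∎

## Appendix B. Proof of Proposition 1

### B.1 Lower bound

Fix $\kappa>0$ and put $K=\kappa L^2/\lambda^2$. Suppose that along a sequence $u\to1$ there are factors with $\sup_\rho|\Delta_{V,\rho}(u)|\le e^{-K}$. We show that $\kappa\le\pi/4$.

Let $w$ be the $u$-quantile of $W_1$. Let $\nu$ be the law of $w-V$ minus the measure $(1-u)\lambda e^{\lambda y-\lambda^2/2}\,dy$. Then
$$\int\bar\Phi\,d\nu=0,\qquad\int\bar\Phi_2\,d\nu=(1-u)\Delta_{V,\rho}(u).$$
The function $F(s)=\int e^{-sy^2/2}\,\nu(dy)$ is holomorphic for $\operatorname{Re}s>0$. On each half-plane $\operatorname{Re}s\ge\delta>0$, it is bounded uniformly in $V$ and $u$.

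Owen's (1956) formula states that
$$\bar\Phi(y)-\bar\Phi_2(y)=\frac1\pi\int_0^{a/c}\frac{e^{-(1+v^2)y^2/2}}{1+v^2}\,dv .$$
Integrate against $\nu$ and substitute $v=\sqrt2\sinh(\zeta/2)$. As $a/c$ ranges over $(0,\infty)$, the odd function
$$\Theta(z)=\frac1{\pi\sqrt2}\int_0^zF(\cosh\zeta)\,\frac{\cosh(\zeta/2)}{\cosh\zeta}\,d\zeta$$
satisfies $|\Theta|\le e^{-K}$ on the real line.

Since $\operatorname{Re}\cosh(x+iy)=\cosh x\cos y$, the function $\Theta$ is holomorphic for $|\operatorname{Im}z|<\pi/2$. It is bounded by a constant $C_\theta\ge1$ on each strip $|\operatorname{Im}z|\le\theta<\pi/2$. On that strip, the three-lines theorem gives
$$|\Theta(z)|\le C_\theta\exp\{-K(1-|\operatorname{Im}z|/\theta)\}.$$
Apply Cauchy's estimate for $\Theta'$ on small discs, take $\theta$ close to $\pi/2$, and put $z=i(\pi/2-\arcsin s)$. We obtain
$$K^{-1}\log|F(s)|\le-(2/\pi)\operatorname{Re}\arcsin s+o(1),\tag{B.1}$$
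uniformly on compact subsets of $\{\operatorname{Re}s>0,\ |s|<1\}$.

Fix $0<\gamma<\gamma'<2/\pi$. Since $\operatorname{Re}\arcsin(it)=0$ and $\arcsin'(0)=1$, there is $t_0\in(0,1/2)$ such that $(2/\pi)\operatorname{Re}\arcsin(x+it)\ge\gamma'x$ for $0\le x\le t_0$ and $|t|\le t_0$. Fix $x\in(0,t_0)$ so small that
$$\gamma x+x^2/2<\min(\gamma'x,\ t_0^2/2).$$
For the test function $g(y)=\exp\{-(y^2/2-\gamma K)^2/(2K)\}$, Fubini's theorem gives
$$\int g\,d\nu=\Big(\frac K{2\pi}\Big)^{1/2}\int F(s)\,e^{K(\gamma s+s^2/2)}\,dt,\qquad s=x+it .$$
This tends to zero, by (B.1) for $|t|\le t_0$ and by the boundedness of $F$ for $|t|>t_0$.

Now $0\le g\le1$, and $g\ge1/C$ on $[y_0,y_0+1]$, where $y_0=(2\gamma K)^{1/2}$. The law of $w-V$ has mass one, so $(1-u)e^{\lambda y_0}\le C$. This means $(2\gamma\kappa)^{1/2}L\le L+C$, whence $\kappa\le1/(2\gamma)$. Let $\gamma\uparrow2/\pi$.

### B.2 Construction

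Fix $\eta\in(0,1)$. For large real $n$, define
$$F_n(s)=(1+\eta s)^{-n}\,\frac{\cosh(n\arccos s)}{\cosh(n\pi/2)} .$$
Because $\cosh$ is even, $F_n$ is holomorphic for $\operatorname{Re}s>-1$. For $\operatorname{Re}s\ge0$ we have $|\operatorname{Re}\arccos s|\le\pi/2$, so $|F_n(s)|\le|1+\eta s|^{-n}$. For real $s\ge1$, $\arccos s$ is purely imaginary, so
$$|F_n(s)|\le2e^{-\pi n/2}(1+\eta s)^{-n}.\tag{B.2}$$

*The kernel.* We apply Lemma 2 to $g_n(s)=e^{(1+\eta)\sqrt n\,s}F_n(s/\sqrt n)$. Taylor expansion gives $g_n(s)\to e^{\eta^2s^2/2}$. For the domination, let $s=x+it$ with $|x|\le r$, and put $s'=s/\sqrt n$. Then
$$|g_n(s)|\le2\exp\{n\operatorname{Re}(s'-\arcsin s')\}\ \big|e^{\eta s'}/(1+\eta s')\big|^n .$$
The last factor is at most $C\{1+\eta^2t^2/(4n)\}^{-n/2}$. Integrating the derivative of $s'-\arcsin s'$ horizontally from the imaginary axis gives
$$n|\operatorname{Re}(s'-\arcsin s')|\le C\sqrt n\min(1,|s'|^2)\le C+C\sqrt n\log\{1+\eta^2t^2/(4n)\}.$$
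Hence $|g_n(s)|\le C\{1+\eta^2t^2/(4n)\}^{-n/4}\le C/(1+t^2)$ for large $n$.

Let $\tilde k_n$ be the resulting kernel. Closing the inversion contour to the right shows that $\tilde k_n(\xi)=0$ for $\xi>(1+\eta)\sqrt n$. Put $y_n=\{2(1+\eta)n\}^{1/2}$, and let $k_n(x)\,dx$ be the image of $\tilde k_n(\xi)\,d\xi$ under
$$x=y_n-(y_n^2-2\sqrt n\,\xi)^{1/2}.$$
This map is one-to-one and $|x|\le2|\xi|$. So $k_n$ satisfies (A.1) with $\beta=\lambda+1$, and it is supported on $(-\infty,y_n]$. Moreover,
$$\int e^{-s(y_n-x)^2/2}k_n(x)\,dx=F_n(s),$$
first for small $s>0$, and then for all $s>0$ by analytic continuation.

*Its Gaussian convolutions.* Let $U(x,\tau)=(k_n*\phi_{\sqrt\tau})(x)$ for $0<\tau\le1$. If $n\eta\ge1$, then (B.2) gives
$$|U(y_n,\tau)|=(2\pi\tau)^{-1/2}|F_n(1/\tau)|\le e^{-\pi n/2}.$$
For $x>y_n$, let $\tau_0$ be the time at which a Brownian motion started at $x$ first hits $y_n$. By the support of $k_n$ and the strong Markov property, $U(x,\tau)=\mathbb E\{U(y_n,\tau-\tau_0);\tau_0<\tau\}$. Hence
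$$|U(x,\tau)|\le2e^{-\pi n/2}\,\bar\Phi(x-y_n)\le Ce^{-\pi n/2}e^{-2\lambda(x-y_n)},\qquad x\ge y_n.\tag{B.3}$$

*The factor.* Let $b=\lambda b_0/(1+\lambda)$. By Lemma 3, we may give $V$ the density $b*k_n$. The function $b(v)-\lambda e^{-\lambda v}/(1+\lambda)$ vanishes for $v\ge0$ and has modulus at most $e^{-\lambda v}$ for $v<0$. By (B.3), the density of $V+\sqrt\tau N_1$ at $x\ge y_n$ is therefore
$$A_ne^{\lambda^2\tau/2-\lambda x}\{1+O(\delta_n)\},\qquad A_n=\frac{\lambda\hat k_n(\lambda)}{1+\lambda}\asymp1,\qquad\delta_n=e^{\lambda y_n-\pi n/2},$$
uniformly in $x$ and $\tau\in(0,1]$.

Let $w\ge y_n$. Integrating over $x>w$ with $\tau=1$ gives $p(w)$. Integrating over $x>w+a|N_2|$ with $\tau=c^2$, and averaging over $N_2$, gives $\Pr(W_1>w,W_2>w)$. Their ratio is $\chi_\rho\{1+O(\delta_n)\}$, uniformly in $\rho$ and $w$.

Since $p(y_n)\asymp e^{-\lambda y_n}$, we can choose $n$ with $y_n=L/\lambda-C$ and $p(y_n)\ge1-u$. Then $\delta_n$ has the form (1.1) with $\kappa=\pi/\{4(1+\eta)\}$. As $\eta$ is arbitrary, the proof is complete. ∎

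## Appendix C. Proof of Proposition 2

Both bounds use the same function. For $h>0$ and $\operatorname{Re}s>0$, let
$$\psi(s)=\frac2\pi\int_0^h\frac{s^2}{s^2+y^2}\,dy=\frac{2h}\pi+\frac1\pi\int_{-h}^h\frac{iy}{s-iy}\,dy=\frac s{i\pi}\log\frac{s+ih}{s-ih}.\tag{C.1}$$
By the second expression, $\operatorname{Im}\psi$ is the Poisson integral of $t\,\mathbb I(|t|<h)$. By the first, $\psi$ extends continuously to the points $it$ with $|t|>h$, where it is real and at least $2h/\pi$. Also, $0\le\psi(x)\le x$ for $x>0$.

### C.1 Lower bound

Put $K=\kappa L^2/\lambda^2$ with $\kappa>0$. Suppose that along a sequence $u\to1$ there are factors with $|\Delta_{V,\rho}|\le e^{-K}$ on $[u,1)$. Let $w_0$ be the $u$-quantile of $W_1$, so that $|D|\le e^{-K}$ on $[w_0,\infty)$. By (2.2), $D$ is entire and $|D(x+iy)|\le e^{y^2/(2c^2)}$.

Fix $\eta\in(0,1/2)$ and take $h=(1-\eta)c(2K)^{1/2}$. For $w\ge w_0$, the function $F(s)=D\{w-2h/\pi+\psi(s)\}$ is bounded and holomorphic for $\operatorname{Re}s>0$. At the boundary point $it$, the upper limit of $\log|F|$ is at most $t^2/(2c^2)$ if $|t|<h$, and at most $-K$ if $|t|>h$. The Poisson inequality at $s=\eta h$ gives
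$$\log|F(\eta h)|\le\frac{\eta h^2}{\pi c^2}-\frac{2K}\pi\arctan\eta=-\delta K,\qquad\delta=\frac2\pi\{\arctan\eta-\eta(1-\eta)^2\}>0 .$$
Thus $|D|\le e^{-\delta K}$ on $[w_1,\infty)$, where $w_1=w_0-(2/\pi-\eta)h$.

On $[w_1,w_0]$ we have $p\ge e^{-L}$, and $L=o(K)$. Hence $D/p\to0$ uniformly on $[w_1,\infty)$. For fixed $s\in(0,\lambda)$, Markov's inequality and Lemma 1 now give $e^{-L}e^{s(w_0-w_1)}\le C$. Therefore
$$s(2/\pi-\eta)(1-\eta)\,c\,(2\kappa)^{1/2}\le\lambda .$$
Letting $s\uparrow\lambda$ and $\eta\downarrow0$ yields $\kappa\le\pi^2/(8c^2)=\pi^2/\{4(1+\rho)\}$.

### C.2 Construction

*An outer function.* Let $h\ge1$, $\Lambda(s)=\int_0^s\psi$ and $q(t)=\min(t^2,h^2)/2$. If $Pq$ denotes the Poisson integral of $q$, then
$$\operatorname{Re}\Lambda(x+it)=2hx/\pi-Pq(x+it).\tag{C.2}$$
Indeed, both sides are harmonic with $t$-derivative $-\operatorname{Im}\psi$, so they differ by an affine function of $x$. On the real axis this difference tends to zero as $x\downarrow0$ and is $o(x)$ as $x\to\infty$, so it vanishes.

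The last expression in (C.1) gives
$$|\psi(x+it)|\le|x+it|\,\{1+\log(1+2|t|/x)\},$$
and shows that $\psi(s)\to s$ as $h\to\infty$. The first gives $|\psi(x+it)|\le h$ for $|t|\ge2h$. Integrating horizontally from the boundary value $-q(t)$, we find
$$\operatorname{Re}\Lambda(x+it)\le-q(t)+C\{1+\min(|t|,h)\}^{3/2},\qquad0<x\le2r+1.\tag{C.3}$$

*The kernel.* Fix $\sigma>c$, and fix $\tau>0$ so small that $\theta=(\sigma^{-2}+\tau^2)^{-1}>c^2$. Define
$$\Psi(s)=\exp[\sigma^2\{\Lambda(s+r+1)-\Lambda(r+1)\}],\qquad\omega(s)=\frac1{\tau\sqrt{2\pi}}\int_{-h}^he^{(s-iy)^2/(2\tau^2)}\,dy .$$
The integral defining $\omega$ would equal one if taken over all of $\mathbb R$. For $s=x+it$ with $|x|\le r$, it follows that
$$|\omega(s)|\le Ce^{-(|t|-h)_+^2/(2\tau^2)},\qquad|1-\omega(s)|\le Ce^{-(h-|t|)_+^2/(2\tau^2)}.$$
Combine these with (C.3) and the inequality $\sigma^2v_1^2+v_2^2/\tau^2\ge\theta(v_1+v_2)^2$ to get
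$$|\Psi\omega|\le Ce^{-\theta t^2/2+C|t|^{3/2}},\qquad|\Psi(1-\omega)|\le Ce^{-\theta h^2/2+Ch^{3/2}}.\tag{C.4}$$

As $h\to\infty$, the function $\Psi(s)\omega(s)e^{-c^2s^2/2}/\omega(0)$ tends to $\exp\{(\sigma^2-c^2)s^2/2+\sigma^2(r+1)s\}$. By the first bound in (C.4) and Lemma 2, it is the transform of a kernel $k_h$ satisfying (A.1).

*The factor.* Let $b$ be the density of $V_q$ minus an independent standard exponential variable:
$$b(v)=\mathbb E(e^{v-V_q};V_q>v)=\Pr(V_q>v)-\int_0^\infty e^{-y}\Pr(V_q>v+y)\,dy .$$
The function $e^{-v}b(v)$ is positive, non-increasing, and constant for $v<0$. By the Cramér–Lundberg theorem, $e^{\lambda v}b(v)$ has a finite positive limit. So $b\asymp b_0$. By Lemma 3, we may give $V$ the density $b*k_h$, and then $p(w)\ge e^{-\lambda w}/C$ for $w\ge0$.

By (2.1), $D$ is the convolution of $D_q=H_q*\phi_c$ with $e^v\mathbb I(v<0)$ and $k_h$. Hence
$$D(w)=\frac1{2\pi\omega(0)}\int e^{-sw}\,\frac{\hat H_q(s)}{1+s}\,\Psi(s)\,\omega(s)\,dt,\qquad s=\lambda+it .$$
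By (2.6), $\hat H_q$ is holomorphic for $\operatorname{Re}s>0$, with $|\hat H_q(s)|\le1/|s|$. By (C.2), $e^{-sw}\Psi(s)$ is bounded in that half-plane whenever $w\ge w_h=2\sigma^2h/\pi$. For such $w$, closing the contour to the right shows that the integral vanishes if $\omega(s)$ is replaced by 1.

We may therefore replace $\omega(s)$ by $\omega(s)-1$. For large $h$, the second bound in (C.4) gives
$$|D(w)|/p(w)\le Ce^{-\theta h^2/2+Ch^{3/2}}\le e^{-c^2h^2/2},\qquad w\ge w_h .$$
Choose $h$ with $w_h=L/\lambda-C$ and $p(w_h)\ge1-u$. The bound then has the form (1.1) with $\kappa=\pi^2c^2/(8\sigma^4)$. Let $\sigma\downarrow c$. ∎

## Appendix D. Tail properties of fixed factors

In this appendix, constants may depend on $V$.

**Lemma 4.** *Fix $\rho$, and let $(V_0,\sigma)$ be $(V_q,c)$ or $(V_e,1)$. Put $B_0=\lim e^{\lambda w}p_0(w)>0$. Suppose that*
$$\log|\Delta_{V,\rho}(u)|\le\log\Delta_{V_0,\rho}(u)+o(L).\tag{D.1}$$
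*Then $\mathbb Ee^{sW_1}<\infty$ for $0<s<\lambda$, and $B=\lim e^{\lambda w}p(w)$ exists in $[0,\infty)$. For every real $b$ with $B_0e^{\lambda b}>B$,*
$$|D(w)|\le\exp\{-(w-b)^2/(2\sigma^2)\}\quad\text{for large }w.\tag{D.2}$$

*Proof.* Since $\Delta_{V,\rho}(u)=O(1-u)$, Lemma 1 gives the moments, and $D(w)=O\{p(w)^2\}=O(e^{-3\lambda w/2})$.

Apply (2.5) with $X=V+cN_1$, and write $d=D/\{2\phi_a(0)\}$. Then $G(w)=d(w)+\mathbb EG(w-J)$. We have $G(w-S_n)\to0$ almost surely, with the integrable bound $G(w-V_q)$. Iterating gives
$$e^{\lambda w}G(w)=\sum_{n\ge0}\mathbb E\big\{e^{\lambda(w-\tilde S_n)}d(w-\tilde S_n)\big\},$$
where the walk $\tilde S_n$ has step law $e^{\lambda y}\Pr(J\in dy)$.

This law is non-lattice with finite positive mean. The function $e^{\lambda w}d(w)$ is continuous and decays exponentially in both directions, so it is directly Riemann integrable. By the key renewal theorem on the line (Feller, 1971, XI.9), the sum has a finite limit as $w\to\infty$. By (2.4) and dominated convergence, so does $e^{\lambda w}p(w)$.

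By (D.1), together with (2.3) or (2.7),
$$\log|D(w)|\le-(L+\log B_0)^2/(2\lambda^2\sigma^2)+o(L),\qquad L=-\log p(w).$$
If $B_0e^{\lambda b}>B$, then $L+\log B_0\ge\lambda(w-b)+\varepsilon$ for some $\varepsilon>0$ and all large $w$. The term $\varepsilon$ absorbs the $o(L)$, which proves (D.2). ∎

**Lemma 5.** *Let $x_0>0$ and let $e^{x_0v}f(v)$ be integrable. Suppose that $\hat f$ extends holomorphically from the line $\operatorname{Re}s=x_0$ to a neighborhood of $\{\operatorname{Re}s\ge x_0\}$, with $|\hat f(x)|\le Ce^{bx}$ for real $x\ge x_0$. Suppose also that one of the bounds*
$$|\hat f(x+it)|\le Ce^{bx+Cx^2},\qquad|\hat f(x+it)|\le Ce^{bx+Ct^2}$$
*holds throughout this half-plane. Then $f=0$ almost everywhere on $(b,\infty)$.*

*Proof.* We follow Hardy (1933). The function $g(z)=e^{-bz}\hat f(x_0+z)$ is bounded on the imaginary axis and on the positive real axis.

In the first case, $|g(x+iy)|\le Ce^{C_1x^2}$ for some $C_1>0$. For $\varepsilon>0$, the function $g(z)e^{i\varepsilon z^2}$ is then bounded, independently of $\varepsilon$, on the rays $y=0$ and $y=C_1x/(2\varepsilon)$. It has order at most 2 and the angle between the rays is less than $\pi/2$. By the Phragmén–Lindelöf theorem, the same bound holds between the rays. Letting $\varepsilon\downarrow0$ bounds $g$ in the first quadrant. The second case follows by exchanging the axes, and the fourth quadrant is symmetric.

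So $g$ is bounded in the right half-plane. Now $\hat f(s)/s^2$ is the transform of $v\mapsto\int_v^\infty(y-v)f(y)\,dy$. Closing the inversion contour to the right shows that this function vanishes for $v>b$. Differentiate twice. ∎

*Proof of Proposition 3.* The rate for $V_q$ follows from (2.7). Suppose that the stated upper limit is finite for every $\varepsilon>0$. Then (D.1) holds with $V_0=V_q$, and we must show that $V$ is a translate of $V_q$.

Take any $b$ as in Lemma 4, and put $f(x)=H(x)e^{-x^2/(2c^2)}$. Its transform is entire, with $|\hat f(x+it)|\le Ce^{c^2x^2/2}$. By (2.2) and (D.2),
$$|\hat f(x)|=|D(c^2x)|/\phi_c(c^2x)\le Ce^{bx},\qquad x\ge1 .$$
Lemma 5 shows that $H=0$ on $[b,\infty)$.

Let $T(v)=\Pr(V>v)$. Taking right derivatives in (2.5) with $X=V$ gives $T(v)=\mathbb ET(v-J)$ for $v\ge b$. For such $v$, put $\tau=\inf\{n:S_n>v-b\}$. Then $T(v-S_{n\wedge\tau})$ is a bounded martingale. Since $S_n\to-\infty$,
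$$T(v)=\mathbb E\{T(v-S_\tau);\tau<\infty\}\le\Pr(V_q>v-b).\tag{D.3}$$

If $B=0$, every $b$ is allowed and (D.3) gives $T\equiv0$, which is impossible. So we may translate $V$ to make $B=B_0$. Every $b>0$ is then allowed, so $H=0$ on $[0,\infty)$ and (D.3) holds with $b=0$. For $v\ge0$ and $\varepsilon>0$, it yields
$$\Pr(V_q>v)-T(v)\ge\Pr(V\le-\varepsilon)\,\Pr(v<V_q\le v+\varepsilon).$$
The left side is non-negative for all real $v$. The last probability is asymptotic to a positive multiple of $e^{-\lambda v}$. If $\Pr(V\le-\varepsilon)>0$, convolving with $\phi$ and applying Fatou's lemma would give $B<B_0$. Hence $V\ge0$ almost surely. Equality then holds in (D.3), so $V\overset d=V_q$. ∎

*Proof of Proposition 4.* Lemma 4 applies at $\rho_0$ with $V_0=V_e$ and $B_0=e^{\lambda^2/2}$. Let $m(s)=\mathbb Ee^{sW_1}$, and write $D_\rho$ for $D$ at correlation $\rho$. By (2.1),
$$s\hat D_\rho(s)=Q_\rho(s)\,m(s),\qquad0<\operatorname{Re}s<\lambda.\tag{D.4}$$
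Take $b$ as in Lemma 4. By (D.2), $\hat D_{\rho_0}$ is holomorphic for $\operatorname{Re}s>0$, and
$$|\hat D_{\rho_0}(x+it)|\le Ce^{bx+x^2/2},\qquad x\ge\lambda/4.\tag{D.5}$$
Hence $m$ extends meromorphically to $\operatorname{Re}s>0$. Its only possible real pole is a simple one at $\lambda$.

*Step 1: $m$ has a non-real pole.* Suppose that it has none. We claim that
$$|m(s)/s|\le Ce^{bx+x^2/2},\qquad x=\operatorname{Re}s\ge\lambda/2,\quad|s|\text{ large}.\tag{D.6}$$
In this step, $a$, $Q$ and $\chi$ refer to $\rho_0$. If $|Q(s)|\ge\chi/20$, then (D.6) follows from (D.4) and (D.5).

Otherwise, consider the circle $s'=s+\zeta/(a^2s)$, $|\zeta|=1$. The expansion $\bar\Phi(z)\sim\phi(z)/z$ holds uniformly for $|\arg z|\le2\pi/3$, so $\bar\Phi(as')/\bar\Phi(as)\to e^{-\zeta}$ uniformly as $|s|\to\infty$. Since $|e^{-\zeta}-1|\ge3-e$,
$$|Q(s')|\ge\chi(3-e-e/20)-o(1)\ge\chi/20 .$$
On this circle, $\operatorname{Re}s'$ and its square differ from $x$ and $x^2$ by $O(1)$. The maximum principle now gives (D.6).

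Let $T(v)=\Pr(V>v)$, so that $\hat T(s)=e^{-s^2/2}m(s)/s$, and put $A=\lim_{s\to\lambda}(\lambda-s)\hat T(s)$. The function $f(v)=T(v)-Ae^{-\lambda v}\mathbb I(v>b)$ has transform
$$\hat f(s)=\hat T(s)-Ae^{(s-\lambda)b}/(\lambda-s).$$
This is holomorphic for $\operatorname{Re}s>0$. By (D.6), its modulus is at most $Ce^{bx+t^2/2}$ for $x\ge\lambda/2$. Lemma 5 gives $T(v)=Ae^{-\lambda v}$ for $v>b$.

It follows that $B=AB_0$, so every $b$ with $e^{\lambda b}>A$ is allowed. If $A=0$, then $T\equiv0$, which is impossible. If $A>0$, then $V\overset d=V_e+\lambda^{-1}\log A$, contrary to assumption. So $m$ has a non-real pole $s_0$.

*Step 2: the other correlations.* The entire function $a\mapsto\bar\Phi(as_0)-\bar\Phi(a\lambda)$ has non-zero derivative at $0$, so it has finitely many zeros in $[0,1]$. Thus $Q_\rho(s_0)\ne0$ for all but finitely many $\rho$. For these $\rho$, (D.4) shows that the continuation of $\hat D_\rho$ has a pole at $s_0$. It has no singularity on the positive real axis, because $Q_\rho(\lambda)=0$.

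Landau's theorem (Widder, 1941, II.5) states that if a function eventually has one sign, then the abscissa of convergence of its Laplace transform, when finite, is a singularity. If $D_\rho$ eventually had one sign, $\hat D_\rho$ would therefore converge for all $\operatorname{Re}s>0$ and could have no pole. So $D_\rho$ takes both signs arbitrarily far to the right.

Finally, put $\alpha=\operatorname{Re}s_0/\lambda$. If $\Delta_{V,\rho}(u)=O\{(1-u)^\alpha\}$, then $D_\rho(w)=O(e^{-\lambda(1+\alpha)w})$. This would make $\hat D_\rho$ holomorphic at $s_0$, a contradiction. ∎
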